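\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Analysis of Cost-aware Labeling of Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner sees a stream of inputs, pays $B$ for each label it requests, and pays the absolute error of each prediction. Cai and Kandasamy (2023) proposed requesting a label whenever the Gaussian process standard deviation exceeds a threshold. Their main theorem bounds the loss after $T$ rounds in $d$ dimensions by $\tO(B^{\frac1{d+3}}T^{\frac{d+2}{d+3}})$ for the squared exponential kernel and by $\tO(B^{\frac1{2d+3}}T^{\frac{2d+2}{2d+3}})$ for Mat\'ern kernels. We prove it by completing one square and applying Azuma's inequality. The proof uses no Gaussian process confidence theorem, no imported variance lemma and no estimate of the information gain. It also gives their explicit constants, with a rounding correction that we show to be necessary and that can be dropped once $T/B$ exceeds a constant. We add short proofs of their upper and lower bounds for $K$ discrete types, corrected for large $B$.
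\end{abstract}

\section{Introduction}

When labels come from expensive experiments, a learner facing a stream must weigh the price of each label against the errors it would prevent. \citet{CK} model this as follows. In round $t$ an input $x_t$ arrives. The learner either buys a noisy value $y_t$ of $f(x_t)$, in which case $\ell_t=1$, or declines, in which case $\ell_t=0$. It then predicts $p_t$. With $N_T=\sum_{t\le T}\ell_t$, its loss is
\[
L_T=BN_T+\sum_{t=1}^T|f(x_t)-p_t|.
\]

Their main theorem (Theorem 5 of their paper) treats $f$ in a reproducing kernel Hilbert space (RKHS). Its proof combines a grid argument with three imported results: the confidence band of \citet[Theorem 6]{SKKS}, a posterior variance lemma of \citet{KDOSP}, and the spectral estimates of the information gain in \citet{SKKS}.

We remove all three. The posterior variance is the minimum of a quadratic function of the weights placed on past labels. Evaluating this function at its minimizer bounds the prediction error. Evaluating it at a local average bounds the number of labels. \textbf{The contributions} are:
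\begin{itemize}
\item In \S\ref{sec:discrete}, we give the upper and lower bounds for $K$ discrete types with short proofs. The lower bound allows the number of labels to depend on the data.
\item In \S\ref{sec:rkhs}, we give the main theorem for the same algorithm and thresholds. Its whole proof is Appendix~\ref{app:main}. That proof also closes a gap. The original theorem is stated with a polylogarithmic confidence parameter but is proved with one that contains the information gain, which does not yield the stated Mat\'ern rate.
\end{itemize}

\subsection*{Related work}

The algorithms, the thresholds and the idea of counting labels cube by cube are due to \citet{CK}. The other ingredients are also known individually. What we add is the observation that they suffice, and that one formula supplies all that is needed about the posterior.

That formula is the classical description of kriging as best linear prediction \citep{Stein}. Its value at the minimizer is Proposition 1 of \citet{VBJBS}, and our error bound is the argument of their Theorem 1; see also \citet{Valko}. That argument needs a design that does not depend on the noise. A variance threshold produces such a design, a fact exploited in selective sampling by \citet{CGO}. Bounds on the posterior variance in terms of nearby samples appear in \citet{KDOSP} and \citet{LUH}.

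Labels can also be counted with an elliptical potential argument \citep{CGO,FR}. This bounds $N_T$ by a multiple of the information gain and gives smaller counts for smooth kernels. To obtain a rate, however, one must then estimate the information gain, a step we avoid.

For inputs chosen in response to past labels, the standard confidence bands contain the information gain \citep{SKKS,APS,CG}. For general kernels, adaptivity does force wider bands \citep{Lattimore,HS}. Our treatment of this case uses the round-by-round recursion of \citet{DHK} and \citet{SKKS}, with an exponential supermartingale in place of Freedman's inequality. Our lower bound is Le Cam's two-point method, as in \citet{CK}, together with the divergence computation familiar from bandits \citep{ACFS}.

\section{$K$ Discrete Types}\label{sec:discrete}

Here $x_t\in\{1,\dots,K\}$. The labels of type $k$ are independent draws from a $\sigma$-sub-Gaussian distribution with mean $f(k)\in[0,1]$. Let $M_{t,k}$ and $N_{t,k}$ count the arrivals and the labels of type $k$ up to round $t$. Fix $\delta\in(0,1)$ and put $c_s=2\sigma^2\log(2s^3/\delta)$.

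\subsection{Algorithm}

When $x_t=k$, Algorithm 1 of \citet{CK} buys a label if
\begin{equation}\label{eq:rule}
N_{t-1,k}=0\qquad\text{or}\qquad \sqrt{c_{N_{t-1}+1}/N_{t-1,k}}>(B/M_{t,k})^{1/3}.
\end{equation}
It then predicts the sample mean of type $k$. Their test refers to $N_t$ before $\ell_t$ is decided. We read this as $N_{t-1}+1$, its value if the label is bought. Reading it as $N_{t-1}$ only changes the failure probability below to $\delta\pi^2/6$.

\subsection{Theoretical Results}

\begin{theorem}[Upper bound]\label{thm:upper}
With probability at least $1-\delta\pi^2/12$, for all $T\ge1$,
\[
L_T\le\sum_{k:\,M_{T,k}>0}\Big((B^{1/3}+B^{-2/3})\,c_T\,M_{T,k}^{2/3}+\tfrac32B^{1/3}M_{T,k}^{2/3}+(B+1+c_{T+1})\Big).
\]
\end{theorem}

This is Theorem 1 of \citet{CK} with the term $B+1+c_{T+1}$ added. Some such term is needed: the first input is always labeled, so $L_1\ge B$, while the other terms grow like $B^{1/3}$. The part $c_{T+1}$ can be dropped if predictions are clipped to $[0,1]$. The worst-case rate follows from $\sum_kM_{T,k}^{2/3}\le K^{1/3}T^{2/3}$.

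\begin{theorem}[Lower bound]\label{thm:lower}
For every input sequence and every algorithm, there are means in $[0,1]$ such that, under Gaussian noise of variance $\sigma^2$,
\[
\E L_T\ge\frac34\sum_{k=1}^K\min\Big\{\frac{M_{T,k}}2,\ \sigma^{2/3}B^{1/3}M_{T,k}^{2/3}\Big\}.
\]
If the means are unrestricted, the first entry of the minimum can be deleted.
\end{theorem}

Theorem 3 of \citet{CK} has the constant $1/4$ and no minimum. It follows when the means are unrestricted, and also when every nonzero $M_{T,k}$ is at least $8B\sigma^2/27$. For means in $[0,1]$ a cap is needed, since always predicting $1/2$ costs at most $T/2$.

\paragraph{Proof sketches:}
For the upper bound, we take a union bound over sample means rather than over rounds, and read the number of labels from \eqref{eq:rule}. For the lower bound, a two-point comparison bounds the loss of each type below by a quadratic in the square root of its expected number of labels.

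\section{RKHS Setting}\label{sec:rkhs}

\paragraph{Assumptions and problem set up:}
Now $x_t\in[0,1]^d$ and $y_t=f(x_t)+\epsilon_t$. The noise satisfies $|\epsilon_t|\le\sigma$ and has mean zero given the history, which includes $x_t$. The input sequence is arbitrary but fixed in advance, as \citet{CK} take it to be in the proof of their Theorem 1. Theorem~\ref{thm:adaptive} covers inputs that depend on past labels.

The function $f$ lies in the RKHS of a kernel $\kappa$ with $\kappa(x,x)=1$. We write $\phi(x)=\kappa(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$. The kernel is either the squared exponential (SE) kernel $\exp(-\|x-x'\|^2/2l^2)$ or a Mat\'ern kernel with Lipschitz constant $L_{\rm M}$. We use these forms only through
\begin{equation}\label{eq:holder}
\|\phi(x)-\phi(x')\|_\kappa^2=2-2\kappa(x,x')\le\big(R\|x-x'\|_\infty\big)^q,
\end{equation}
which follows from $1-e^{-s}\le s$ and from the Lipschitz property, respectively. The table lists $q$ and $R$, together with $a=1/(3+2d/q)$ and $C=(R\sigma^{-2/q})^d$. We also put $C'=\sqrt2\,\sigma/(1-a)$.
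\[
\begin{array}{l|cccc}
 & q & R & a & C\\ \hline
\text{SE} & 2 & \sqrt d/l & 1/(d+3) & (\sigma l)^{-d}d^{d/2}\\
\text{Mat\'ern} & 1 & 2\sqrt d\,L_{\rm M} & 1/(2d+3) & \sigma^{-2d}(2\sqrt d\,L_{\rm M})^d
\end{array}
\]

\paragraph{Gaussian process:}
Let $A=(z_1,\dots,z_N)$ be a list of inputs with label vector $Y$. Put $\bK=(\kappa(z_i,z_j))_{i,j}$, $G=\bK+\sigma^2I$ and $\bk(x)=(\kappa(x,z_i))_i$. The posterior mean and variance are
\[
\mu_A(x)=\bk(x)^\top G^{-1}Y,\qquad \sigma_A^2(x)=1-\bk(x)^\top G^{-1}\bk(x).
\]
We write $\mu_t,\sigma_t$ when $A$ lists the inputs labeled in rounds $1,\dots,t$.

\paragraph{Maximum information gain:}
Let
\[
\gamma_N=\max_{z_1,\dots,z_N}\ \frac12\sum_{i=1}^N\log\big(1+\sigma^{-2}\sigma^2_{(z_1,\dots,z_{i-1})}(z_i)\big),
\]
with non-integer indices rounded down. Our derivation of the rates does not use $\gamma_N$. We need its definition to reproduce the original explicit inequality.

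\subsection{Algorithm}

Algorithm 2 of \citet{CK} buys a label in round $t$ exactly when
\[
\sigma_{t-1}(x_t)>\tau(t):=\sqrt2\,\sigma\,(B/t)^a,
\]
and it predicts $p_t=\mu_t(x_t)$.

\subsection{Theoretical Results}

For a horizon $T$, define
\[
u=(T/B)^{2a},\qquad m=R\,(u/\sigma^2)^{1/q},\qquad n=\lceil m\rceil^d\lceil u\rceil,\qquad n_*=m^du=C\,(T/B)^{1-a}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $\delta\in(0,1)$ and $b_t=\|f\|_\kappa^2+2\log\big(2t(t+1)/\delta\big)$. With probability at least $1-\delta$, for all $T\ge1$,
\begin{equation}\label{eq:main}
L_T\le Bn+\sqrt{b_T}\left(C'B^aT^{1-a}+\min\left\{\frac{2\sigma n}{\sqrt u},\ \sqrt{\frac{2n\gamma_n}{\log(1+\sigma^{-2})}}\right\}\right).
\end{equation}
\end{theorem}

In this notation, and with $\beta_t=2\|f\|_\kappa^2+300\log^3(t/\delta)$, the two inequalities stated by \citet{CK} both read
\begin{equation}\label{eq:printed}
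L_T\le\big(C+C'\sqrt{\beta_{T+1}}\big)B^aT^{1-a}+\sqrt{\frac{2\beta_{T+1}\,n_*\gamma_{n_*}}{\log(1+\sigma^{-2})}}.
\end{equation}
Their proof treats $m$ and $u$ as integers. Since $Bn_*=CB^aT^{1-a}$, inequality \eqref{eq:main} is \eqref{eq:printed} with these two numbers rounded up, a smaller confidence parameter, and a second option for the last term.

\begin{corollary}\label{cor}
On the event of Theorem~\ref{thm:main} the following hold, with constants depending only on $d$, $\sigma$ and the kernel.
\begin{enumerate}
\item[(i)] $L_T=\mathcal O(\sqrt{b_T}\,B^aT^{1-a})$ for $T\ge\max\{B,B^{1-1/a}\}$. This is $\tO(B^{\frac1{d+3}}T^{\frac{d+2}{d+3}})$ for the SE kernel and $\tO(B^{\frac1{2d+3}}T^{\frac{2d+2}{2d+3}})$ for Mat\'ern kernels.
\item[(ii)] Inequality \eqref{eq:printed} holds exactly as written whenever $m$ and $u$ are integers, and also whenever $T/B$ exceeds a constant.
\end{enumerate}
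\end{corollary}

Without rounding or some restriction as in (ii), inequality \eqref{eq:printed} is false. Take $d=B=T=1$ and $f=0$, and choose the lengthscale so that $C=\sigma$. For $\sigma<1/\sqrt2$ the first input is labeled, so $L_1\ge1$. The right side of \eqref{eq:printed} is at most $\sigma+C'\sqrt{\beta_2}+\sqrt{\sigma\beta_2}$, even if the index of $\gamma$ is rounded up, and this tends to $0$ with $\sigma$.

The original proof actually uses $\beta'_t=2\|f\|_\kappa^2+300\,\gamma_t\log^3(t/\delta)$ in place of $\beta_t$. With that larger parameter it also applies to adaptive inputs, so we cover this case too.

\begin{theorem}[Adaptive inputs]\label{thm:adaptive}
If each $x_t$ may depend on the past, then Theorem~\ref{thm:main} holds with $b_t=2\|f\|_\kappa^2+4\gamma_t+4\log(1/\delta)$.
\end{theorem}

This $b_T$ is at most $\beta'_{T+1}$ as soon as $\gamma_{T+1}\ge1/30$. Neither proof gives a $\gamma$-free confidence parameter for adaptive inputs, and we do not claim one.

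\paragraph{Proof sketch:}
The posterior variance is the least value of ``squared bias plus noise variance'' over all weighted sums of the labels, and the posterior mean attains it. The algorithm never consults a label when deciding what to buy, so the optimal weights are deterministic and Azuma's inequality applies. The optimal weights do at least as well as averaging the labels in a small cube, so a cube holding $\lceil u\rceil$ labels receives no more.

\section{Conclusion}

The guarantees for the threshold rule follow from one fact: the posterior mean is the best linear predictor, and so it does at least as well as a histogram. The proof applies to any kernel with $\kappa(x,x)=1$ that satisfies \eqref{eq:holder}. It also adapts to the arrival pattern, since $\lceil m\rceil^d$ may be replaced in the definition of $n$ by the number of grid cubes that the inputs visit.

\appendix
\section*{Appendix}
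\section{Proofs}

The only outside results used are the textbook inequalities in Appendix~\ref{app:tools}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Number the types in order of first appearance, and let each draw an infinite list of labels when it first appears. By (T1), the mean of the first $j$ labels of the $i$th type is within $\sqrt{c_{i+j}/j}$ of its expectation for all $i,j\ge1$, except with probability at most
\[
\sum_{i,j\ge1}\frac{\delta}{(i+j)^3}\le\sum_{s\ge2}\frac\delta{s^2}<\frac{\delta\pi^2}{12}.
\]
Suppose $x_t=k$ is the $i$th type and $j=N_{t,k}$. Each earlier type has a label, so $i+j\le N_t+1$. The error in round $t$ is therefore at most $\sqrt{c_{N_t+1}/N_{t,k}}$.

Fix a type $k$ with $M=M_{T,k}>0$ and put $h=c_T(M/B)^{2/3}$. By \eqref{eq:rule}, it is labeled in a round $t\le T$ only if $N_{t-1,k}<h$. Hence $N_{T,k}\le h+1$. Also by \eqref{eq:rule}, its unlabeled rounds have total error at most $\sum_{s\le M}(B/s)^{1/3}\le\frac32B^{1/3}M^{2/3}$. Its labeled rounds have total error at most
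\[
\sum_{j\le N_{T,k}}\sqrt{c_{T+1}/j}\le2\sqrt{c_{T+1}N_{T,k}}\le N_{T,k}+c_{T+1},
\]
or at most $N_{T,k}$ with clipping. So type $k$ costs at most $(B+1)(h+1)+c_{T+1}+\frac32B^{1/3}M^{2/3}$, as claimed. For the other reading of the test, use $c_{i+j-1}$ in place of $c_{i+j}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

For each type that appears, let $\Delta_k=\min\{1/2,(B\sigma^2/M_{T,k})^{1/3}\}$ and $f(k)=1/2\pm\Delta_k$, with independent fair signs. Fix $k$, write $\Delta=\Delta_k$ and $M=M_{T,k}$, and condition on the other signs. Let $P_\pm$ be the two laws of the whole interaction, let $V$ be their total variation distance, and let $\bar N=\frac12(\E_+N_{T,k}+\E_-N_{T,k})$.

Only the labels of type $k$ have different conditional laws under $P_+$ and $P_-$. The chain rule thus gives $\mathrm{KL}(P_\pm\|P_\mp)=(2\Delta^2/\sigma^2)\,\E_\pm N_{T,k}$. Averaging (T4) over the two directions gives $V\le\Delta\sqrt{\bar N}/\sigma$.

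The distances from any prediction to the two possible means sum to at least $2\Delta$. Integrating against $\min(P_+,P_-)$, which has mass $1-V$, shows that each arrival of type $k$ has expected error at least $\Delta(1-V)$ on average over the sign. So type $k$ costs on average at least
\[
B\bar N+M\Delta-\frac{M\Delta^2}{\sigma}\sqrt{\bar N}\ \ge\ M\Delta-\frac{M^2\Delta^4}{4B\sigma^2}\ \ge\ \frac34M\Delta .
\]
Sum over $k$ and choose signs whose expected loss is at least the average. For unrestricted means, omit the cap $1/2$ on $\Delta_k$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Given $A=(z_1,\dots,z_N)$, a point $x$ and weights $w\in\mathbb R^N$, let $r(w)=\phi(x)-\sum_iw_i\phi(z_i)$. Put $w^*=G^{-1}\bk(x)$, so that $\mu_A(x)=w^{*\top}Y$. Completing the square gives
\begin{equation}\label{eq:square}
\|r(w)\|_\kappa^2+\sigma^2\|w\|^2=1-2w^\top\bk(x)+w^\top Gw=\sigma_A^2(x)+(w-w^*)^\top G(w-w^*).
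\end{equation}
Thus $\sigma_A^2(x)$ is the minimum of the left side, attained at $w^*$.

\paragraph{Optimal weights bound the error.}
Take $x=x_t$, and let $A$ list the inputs labeled up to round $t$, with noise vector $\be$. Then
\begin{equation}\label{eq:error}
f(x_t)-p_t=\langle f,r(w^*)\rangle-w^{*\top}\be .
\end{equation}
The labeling rule involves only the inputs, so $A$ and $w^*$ are deterministic. Let $\zeta_t^2=2\log(2t(t+1)/\delta)$. By (T2), $|w^{*\top}\be|\le\zeta_t\sigma\|w^*\|$ except with probability $\delta/(t(t+1))$. These probabilities sum to $\delta$. Outside the exceptional events, Cauchy--Schwarz and \eqref{eq:square} give, for all $t$,
\begin{equation}\label{eq:conf}
|f(x_t)-p_t|\le\|f\|_\kappa\|r(w^*)\|_\kappa+\zeta_t\,\sigma\|w^*\|\le\sqrt{b_t}\,\sigma_t(x_t).
\end{equation}

\paragraph{Equal weights bound the number of labels.}
Fix $T$ and partition $[0,1]^d$ into $\lceil m\rceil^d$ cubes of side at most $1/m$. By \eqref{eq:holder}, two points $x,x'$ of one cube satisfy $\|\phi(x)-\phi(x')\|_\kappa^2\le\sigma^2/u$. If $j\ge1$ entries of $A$ lie in the cube of $x$, give each of them weight $1/j$ and give the rest weight $0$. The triangle inequality and \eqref{eq:square} yield
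\begin{equation}\label{eq:local}
\sigma_A^2(x)\le\sigma^2/u+\sigma^2/j .
\end{equation}
For $t\le T$ we have $\tau(t)^2\ge2\sigma^2/u$. So a cube holding $\lceil u\rceil$ labels receives no more up to round $T$, and $N_T\le n$.

\paragraph{Summing.}
An unlabeled round has $\sigma_t(x_t)\le\tau(t)$. A round that buys the $j$th label of its cube has $\sigma_t(x_t)\le\tau(t)+\sigma/\sqrt j$ by \eqref{eq:local}. Hence
\[
\sum_{t\le T}\sigma_t(x_t)\le\int_0^T\tau(t)\,dt+\lceil m\rceil^d\cdot2\sigma\sqrt{\lceil u\rceil}\le C'B^aT^{1-a}+\frac{2\sigma n}{\sqrt u}.
\]
With \eqref{eq:conf}, this proves \eqref{eq:main} with the first entry of the minimum, which is all that the rates require.

For the second entry, we bound the labeled rounds as in \citet{SKKS} and \citet{CK}. Taking some weights to be zero in \eqref{eq:square} shows that $\sigma_t^2(x_t)\le v_t:=\sigma_{t-1}^2(x_t)\le1$. By concavity, $v_t\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v_t)$. Over the at most $n$ labeled rounds, the right sides sum to at most $2\gamma_n$ by definition. By Cauchy--Schwarz, these rounds contribute at most $\sqrt{2n\gamma_n/\log(1+\sigma^{-2})}$ to $\sum_t\sigma_t(x_t)$. \qed

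\subsection{Proof of Corollary~\ref{cor}}

(i) If $T\ge B$, then $u\ge1$ and $m\ge R\sigma^{-2/q}$. So $n=\mathcal O(n_*)$ and $Bn=\mathcal O(B^aT^{1-a})$. If also $T\ge B^{1-1/a}$, then $n/\sqrt u\le Bn$. Substitute into \eqref{eq:main}.

(ii) Put $\Lambda=\log((T+1)/\delta)\ge\log2$. Then $b_T\le\|f\|_\kappa^2+6\Lambda\le\beta_{T+1}/2$. This settles the integer case, where $n=n_*$.

In general $\theta=n/\lfloor n_*\rfloor\to1$ as $T/B\to\infty$. Take $T/B$ large enough that $\theta\le\min\{\sqrt2,\,1+4\sigma/C\}$. Then $Bn\le(C+4\sigma)B^aT^{1-a}$. The excess $4\sigma$ is absorbed because
\[
C'\big(\sqrt{\beta_{T+1}}-\sqrt{b_T}\big)\ge(\sqrt2-1)\,\sigma\sqrt{300\log^32}>4\sigma .
\]
Next, $\gamma_j\ge(j/n)\gamma_n$ for integers $j\le n$. Indeed, keep the points giving the $j$ largest terms of the sum defining $\gamma_n$; by \eqref{eq:square}, deleting the others cannot decrease these terms. Hence $b_T\,n\gamma_n\le\frac12\beta_{T+1}\theta^2n_*\gamma_{n_*}\le\beta_{T+1}n_*\gamma_{n_*}$, and \eqref{eq:printed} follows. \qed

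\subsection{Proof of Theorem~\ref{thm:adaptive}}

Only \eqref{eq:conf} used fixed inputs, so we prove it again with the new $b_t$. In the notation of \eqref{eq:error}, put
\[
Q_t=\sigma^{-2}\|\be\|^2-\be^\top G^{-1}\be,\qquad \alpha=G^{-1}\be,\qquad g=\sum_i\alpha_i\phi(z_i).
\]
Since $\bK\alpha=\be-\sigma^2\alpha$, we have $\|g\|_\kappa^2+\sigma^{-2}\sum_ig(z_i)^2=\sigma^{-2}\alpha^\top\bK G\alpha=Q_t$. Also
\[
w^{*\top}\be=g(x_t)=\langle g,r(w^*)\rangle+\sum_iw_i^*g(z_i).
\]
So Cauchy--Schwarz, \eqref{eq:square} and \eqref{eq:error} give $|f(x_t)-p_t|\le(\|f\|_\kappa+\sqrt{Q_t})\,\sigma_t(x_t)$.

The process $Q_t$ starts at $0$ and changes only in labeled rounds. Let $e_t=\bk(x_t)^\top G^{-1}\be$, computed from the data before round $t$, and let $\lambda_t=\ell_te_t/(\sigma^2+v_t)$. Both are determined before $\epsilon_t$ is drawn. In a labeled round, block inversion shows that $\be^\top G^{-1}\be$ grows by $(\epsilon_t-e_t)^2/(\sigma^2+v_t)$. Using $\epsilon_t^2\le\sigma^2$ and $s/(1+s)\le\log(1+s)$, we get
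\begin{align*}
Q_t-Q_{t-1}&=\frac{\epsilon_t^2}{\sigma^2}\cdot\frac{v_t}{\sigma^2+v_t}+2\lambda_t\epsilon_t-\lambda_t^2(\sigma^2+v_t)\\
&\le\log(1+\sigma^{-2}v_t)+2\big(\lambda_t\epsilon_t-\tfrac12\lambda_t^2\sigma^2\big).
\end{align*}
Sum over the labeled rounds and apply (T3). With probability at least $1-\delta$, we have $Q_t\le2\gamma_t+2\log(1/\delta)$ for all $t$. Then $(\|f\|_\kappa+\sqrt{Q_t})^2\le2\|f\|_\kappa^2+2Q_t\le b_t$. \qed

\section{Supplementary tools}\label{app:tools}

In (T2) and (T3), $(\epsilon_s)$ is a martingale difference sequence with $|\epsilon_s|\le\sigma$. The main theorem uses only (T2).
\begin{itemize}
\item[(T1)] \emph{Sub-Gaussian tail.} The mean of $j$ independent $\sigma$-sub-Gaussian variables differs from its expectation by more than $s$ with probability at most $2e^{-js^2/(2\sigma^2)}$.
\item[(T2)] \emph{Azuma--Hoeffding.} For deterministic $w\in\mathbb R^t$ and $\zeta>0$,
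\[
\PP\Big(\Big|\sum_{s\le t}w_s\epsilon_s\Big|>\zeta\sigma\|w\|\Big)\le2e^{-\zeta^2/2}.
\]
\item[(T3)] \emph{Hoeffding's lemma and Ville's inequality.} For predictable $(\lambda_s)$, the process $\exp\sum_{s\le t}(\lambda_s\epsilon_s-\frac12\lambda_s^2\sigma^2)$ is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $1/\delta$ is at most $\delta$.
\item[(T4)] \emph{Pinsker's inequality.} $\|P-P'\|_{\rm TV}^2\le\frac12\mathrm{KL}(P\|P')$.
\end{itemize}

\end{document}
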